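\documentclass[11pt]{article}

\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{corollary}{Corollary}[section]
\theoremstyle{remark}
\newtheorem{remark}{Remark}[section]

\newcommand{\card}[1]{\mathbf{e}^\top #1}

\title{A Short Proof of Exactness for Linear and Quadratic Penalties on a
  Cardinality Constraint}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
  We give a short proof of the theorem of Ku\v{z}el, Koniorczyk, and Povh
  on the linear and quadratic penalties that turn a
  cardinality-constrained binary problem into an equivalent quadratic
  unconstrained binary optimization (QUBO) problem. We observe that the
  conditions of the theorem are a restatement of exactness for the
  absolute-value penalty. The theorem then follows from a single
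  estimate, $d^2\ge |d|$ for integer $d$, which settles both implications
  and both signs of the constraint violation together. The same
  observation covers the purely linear and the boundary cases, and it
  identifies the only step at which the sufficient conditions lose
  anything.
\end{abstract}

\noindent\textbf{Keywords} QUBO $\cdot$ Exact penalty $\cdot$ Sharp
Lagrangian $\cdot$ Cardinality constraint

\section{Introduction}
\label{sec:intro}

Quantum annealers and many classical heuristics expect their input in the
form of a quadratic unconstrained binary optimization (QUBO) problem.
Constraints therefore have to be moved into the objective, usually as
squared violations~\cite{Lucas}. Such an encoding should have the same
minimizers as the original problem, and it should achieve this with small
coefficients.

Lasserre~\cite{Lasserre} and Gusmeroli and Wiegele~\cite{GW} provide
sufficient quadratic penalties for general linear constraints with integer
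data. For a cardinality constraint, Mirkarimi et al.~\cite{Mirkarimi} use
a linear penalty alone, and relate its success to the way the optimal
value depends on the cardinality. Bihani et al.~\cite{BKPP} prove
exactness conditions for quadratic, linear, and combined penalties in the
sparsest $k$-subgraph problem. Ku\v{z}el, Koniorczyk, and
Povh~\cite{KKP} treat an arbitrary quadratic objective. Their main
result~\cite[Theorem~2.1]{KKP} prescribes both coefficients in terms of
two extremal slopes of the optimal value function.

Penalizing the norm of the violation, without squaring it, is a classical
alternative that goes back to Eremin and Zangwill; see Burke's
survey~\cite{Burke}. Together with a linear term it gives the \emph{sharp
Lagrangian} of Rockafellar and Wets~\cite[Chapter~11]{RW}, who also
describe exact penalization through lower bounds on the optimal value
function. Feizollahi, Ahmed, and Sun~\cite{FAS} show that, under mild
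assumptions, a finite norm penalty closes the duality gap of a mixed
integer linear program.

The sharp Lagrangian is not a QUBO objective, but it is a convenient tool
for proving that a QUBO is exact. In this note we observe that the
conditions of~\cite{KKP}, once their denominators are cleared, say that
the sharp Lagrangian is exact. Squaring an integer violation can only
raise the penalty, so the QUBO is exact as well. This proves the theorem
in full, using nothing beyond its definitions. The theorem is due
to~\cite{KKP} and the tools are standard; our contribution is this
identification and the shorter proof it gives.

Section~\ref{sec:main} contains the proof and its consequences, and
Section~\ref{sec:sks} specializes them to sparsest $k$-subgraphs.
Section~\ref{sec:comparison} compares the proof with the earlier ones, and
Section~\ref{sec:summary} concludes.

\section{Binary Quadratic Problems with Prescribed Cardinality}
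\label{sec:main}

Fix a matrix $Q\in\mathbb{R}^{n\times n}$ and an integer $k$ with
$1\le k\le n-1$, and write $\mathbf{e}$ for the vector of ones. We compare
the constrained problem
\begin{equation}\label{eq:con}
  \min\Bigl\{\tfrac12 x^\top Qx \;\Big|\; x\in\{0,1\}^n,\ \card{x}=k\Bigr\}
\end{equation}
with the QUBO
\begin{equation}\label{eq:qubo}
  \min\bigl\{f_{\lambda,\eta}(x) \;\big|\; x\in\{0,1\}^n\bigr\},
\end{equation}
where
\[
  f_{\lambda,\eta}(x)
  :=\tfrac12 x^\top Qx-\lambda(\card{x}-k)+\eta(\card{x}-k)^2 .
\]
We call a function on $\{0,1\}^n$ \emph{exact} if its minimizers are
precisely those of~\eqref{eq:con}. For $0\le l\le n$, denote by $q_l$ the
least value of $\frac12x^\top Qx$ over binary vectors of cardinality~$l$.
Following~\cite{KKP}, put
\begin{equation}\label{eq:AB}
  A_k:=\max_{0\le l<k}\frac{q_k-q_l}{k-l},
  \qquad
  B_k:=\min_{k<l\le n}\frac{q_l-q_k}{l-k}.
\end{equation}

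We state the theorem for each admissible pair $(\lambda,\eta)$
individually. Since such pairs always exist, this also covers the versions
in which (b) is required for some, or for all, admissible pairs.

\begin{theorem}[Ku\v{z}el, Koniorczyk, and Povh]\label{thm:main}
Let $\tilde A_k\ge A_k$, $\tilde B_k\le B_k$ and
$0\le\epsilon'<\epsilon$, and suppose that
\begin{equation}\label{eq:cond}
  \eta\ge\max\Bigl(0,\ \frac{\tilde A_k-\tilde B_k}{2}+\epsilon\Bigr),
  \qquad
  \Bigl|\lambda-\frac{\tilde A_k+\tilde B_k}{2}\Bigr|\le\epsilon'.
\end{equation}
For $x^*\in\{0,1\}^n$, the following are then equivalent:
\begin{enumerate}
\item[(a)] $x^*$ solves the constrained problem~\eqref{eq:con};
\item[(b)] $x^*$ solves the QUBO~\eqref{eq:qubo}.
\end{enumerate}
\end{theorem}

\begin{proof}
As $\epsilon'<\epsilon$, adding and subtracting the bounds
in~\eqref{eq:cond} gives
\begin{equation}\label{eq:slopes}
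  \lambda+\eta>A_k,\qquad \lambda-\eta<B_k .
\end{equation}
With the denominators in~\eqref{eq:AB} cleared, \eqref{eq:slopes} reads
\begin{equation}\label{eq:sharp}
  q_{k+d}-q_k>\lambda d-\eta|d|
  \qquad (d\ne0,\ 0\le k+d\le n),
\end{equation}
the right-hand side being $(\lambda+\eta)d$ for $d<0$ and
$(\lambda-\eta)d$ for $d>0$. Since $\eta\ge0$ and $d^2\ge|d|$ for
integers, every binary $x$ with $d:=\card{x}-k\ne0$ satisfies
\begin{equation}\label{eq:estimate}
  f_{\lambda,\eta}(x)\;\ge\;q_{k+d}-\lambda d+\eta|d|\;>\;q_k .
\end{equation}
On the vectors with $\card{x}=k$, the function $f_{\lambda,\eta}$ is the
objective of~\eqref{eq:con}, whose minimum is $q_k$. The two problems thus
have the same minimizers.
\end{proof}

This completes the proof of the theorem; the rest of the section
interprets it. The middle term of~\eqref{eq:estimate} is the minimum, at
cardinality $k+d$, of the sharp Lagrangian
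\[
  g_{\lambda,\eta}(x)
  :=\tfrac12 x^\top Qx-\lambda(\card{x}-k)+\eta\,|\card{x}-k| .
\]
For this function the conditions of the theorem are necessary as well as
sufficient.

\begin{proposition}\label{prop:sharp}
For $\lambda\in\mathbb{R}$ and $\eta\ge0$, the following are equivalent:
\begin{enumerate}
\item[(a)] $g_{\lambda,\eta}$ is exact;
\item[(b)] the inequalities~\eqref{eq:slopes} hold;
\item[(c)] the hypotheses of Theorem~\ref{thm:main} hold for some
  $\tilde A_k$, $\tilde B_k$, $\epsilon$, $\epsilon'$.
\end{enumerate}
\end{proposition}

\begin{proof}
The function $g_{\lambda,\eta}$ agrees with the objective
of~\eqref{eq:con} at feasible vectors, so it is exact if and only if it
exceeds $q_k$ at every infeasible vector. This is~\eqref{eq:sharp}, which
is equivalent to~(b). The first line of the preceding proof shows that (c)
implies (b). Given (b), take $\epsilon':=0$ and
\begin{gather*}
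  \epsilon:=\min\{\lambda+\eta-A_k,\ B_k-\lambda+\eta\}>0,\\
  \tilde A_k:=\lambda+\eta-\epsilon\ge A_k,\qquad
  \tilde B_k:=\lambda-\eta+\epsilon\le B_k .
\end{gather*}
Both conditions in~\eqref{eq:cond} then hold with equality.
\end{proof}

In particular, for a given $\eta\ge0$, some $\lambda$ makes
$g_{\lambda,\eta}$ exact if and only if $\eta>(A_k-B_k)/2$. This number
appears in~\cite[Theorem~2.2]{KKP} as an upper bound on the threshold for
the quadratic penalty when $A_k>B_k$. It is thus the precise threshold for
the absolute-value penalty. Moreover, $f_{\lambda,0}=g_{\lambda,0}$, so
setting $\eta=0$ in Proposition~\ref{prop:sharp}
recovers~\cite[Corollary~2.2 and Proposition~2.1]{KKP}:

\begin{corollary}[Linear penalty]\label{cor:linear}
The function $f_{\lambda,0}$ is exact if and only if $A_k<\lambda<B_k$.
\end{corollary}

Keeping the term that was discarded in~\eqref{eq:estimate} gives the
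boundary case treated in~\cite[Proposition~2.2]{KKP}.

\begin{corollary}[Weak inequalities]\label{cor:boundary}
If $\eta>0$, $\lambda+\eta\ge A_k$ and $\lambda-\eta\le B_k$, then
\eqref{eq:qubo} has optimal value $q_k$, and its feasible minimizers are
the minimizers of~\eqref{eq:con}. Infeasible minimizers can only have
cardinality $k+d$ with $d=\pm1$, and for such a $d$ they exist if and only
if $q_{k+d}-\lambda d+\eta=q_k$.
\end{corollary}

\begin{proof}
Now \eqref{eq:sharp} holds with $\ge$ in place of $>$, also for $d=0$.
Hence $f_{\lambda,\eta}(x)\ge q_k+\eta(d^2-|d|)$ for $d=\card{x}-k$. This
bound is at least $q_k$, and it is larger when $|d|\ge2$. The value $q_k$
is attained at the minimizers of~\eqref{eq:con} and at no other feasible
vector. For $d=\pm1$, the minimum of $f_{\lambda,\eta}$ at cardinality
$k+d$ is $q_{k+d}-\lambda d+\eta$.
\end{proof}

\begin{remark}\label{rem:loss}
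By Proposition~\ref{prop:sharp}, the only loss in Theorem~\ref{thm:main}
comes from replacing $d^2$ by $|d|$. This loss can be large. For
$Q=-2\mathbf{e}\mathbf{e}^\top$ we have $q_l=-l^2$, $A_k=-k$ and
$B_k=-k-n$, so \eqref{eq:slopes} forces $\eta>n/2$. Yet
$f_{-2k,\eta}(x)=-k^2+(\eta-1)(\card{x}-k)^2$ is exact for every $\eta>1$.
\end{remark}

\section{Application to Sparsest \texorpdfstring{$k$}{k}-Subgraphs}
\label{sec:sks}

Let $Q$ now be the adjacency matrix of a simple graph, so that $q_l$ is
the least number of edges induced by $l$ vertices. Let $\tilde m_k$ be the
number of edges induced by an arbitrary set of $k$ vertices, and put
$\mu:=\min\{\tilde m_k,\,k-1\}$. In the form~\eqref{eq:slopes}, the two
penalty rules of~\cite[Corollary~4.3]{KKP} become instances of one
condition.

\begin{corollary}[Computable penalties]\label{cor:sks}
If $\mu-\eta<\lambda<\eta$, then the minimizers of~\eqref{eq:qubo} are
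precisely the incidence vectors of the sparsest $k$-subgraphs.
\end{corollary}

\begin{proof}
Deleting vertices creates no edges, so $B_k\ge0$. For $l<k$ we have
$q_k-q_l\le q_k\le\tilde m_k$. Also $q_k-q_l\le(k-l)(k-1)$, as is seen by
adding $k-l$ vertices to a sparsest $l$-subgraph. Hence $A_k\le\mu$. The
assumption now gives~\eqref{eq:slopes} and $\eta>\mu/2\ge0$, so
Theorem~\ref{thm:main} applies by Proposition~\ref{prop:sharp}.
\end{proof}

Rule (T1) of~\cite{KKP} is the choice $\lambda=\mu/2<\eta$. Rule (T2),
which already appears in~\cite{BKPP}, is the choice $\lambda=0$,
$\eta>\mu$.

\section{Exactness Proofs: Comparison with Earlier Arguments}
\label{sec:comparison}

The original proof of~\cite[Theorem~2.1]{KKP} treats the two implications
separately. Each is argued by contradiction for a competing cardinality
$l<k$, with $l>k$ left to symmetry, which makes four cases in all.

The shortest earlier route known to us is implicit in the same paper. Its
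authors note the inequalities~\eqref{eq:slopes}, and they prove their
boundary result~\cite[Proposition~2.2]{KKP} by a direct computation that,
with strict inequalities, also yields the theorem. That computation
estimates the penalized optimal value twice, once below and once above
cardinality $k$. Each time it factors out $|d|$, bounds a difference
quotient, and carries along a remainder $\eta(|d|-1)$. For sparsest
subgraphs with $\lambda=0$, Bihani et al.~\cite[Lemmas~4 and~5]{BKPP} also
make two separate estimates. Our proof shares their plan of showing that
every infeasible vector has value above the constrained optimum, and the
inequality $d^2\ge|d|$ occurs in the proof of their Lemma~5.

All these arguments are elementary, and all rely on the integrality of the
violation. The saving in ours comes from passing to $|d|$ before making
any case distinction. What then remains to be shown
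is~\eqref{eq:sharp}, and this is the hypothesis~\eqref{eq:slopes} written
without fractions. The sign of $d$ enters only in that rewriting. The
penalized objective is estimated once, in~\eqref{eq:estimate}, with no
contradiction, no symmetry reduction, and no remainder term.

\section{Summary and Outlook}
\label{sec:summary}

We have proved the exactness theorem of Ku\v{z}el, Koniorczyk, and Povh by
one comparison: its conditions say that the absolute-value penalty is
exact, and on integers the squared penalty is at least as large. The proof
never uses that the objective is quadratic. It also remains valid if $d^2$
is replaced by any $\sigma(d)$ with $\sigma(0)=0$ and $\sigma(d)\ge|d|$ on
the integers. Conversely, by Proposition~\ref{prop:sharp}, any guarantee
for nonnegative $\eta$ beyond~\eqref{eq:slopes} must use the surplus
$d^2-|d|$ at violations $|d|\ge2$. Remark~\ref{rem:loss} shows that this
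surplus can matter, and it would be useful to know for which classes of
graphs it leads to smaller computable penalties.

\end{document}
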